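# How much information can be concentrated? The optimal approximation exponent of $\alpha$-fair label coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang recently cast multi-label feature selection as maximising the $\alpha$-fair welfare of the information that $k$ features give to the labels. When each label's information is submodular, greedy selection is a $(1-1/e)$-approximation for $\alpha\ge0$, but for $\alpha<0$ it may reach only about a fraction $k^{-|\alpha|}$ of the optimum. We determine the approximation exponent of the whole negative half of this axis. For every fixed $\alpha<0$, a deterministic polynomial-time algorithm attains a fraction $\Omega(k^{-\chi})$ of the optimum, where
$$\chi=\lceil|\alpha|\rceil\Big(\frac{|\alpha|}{1+|\alpha|}\Big)^{\lceil|\alpha|\rceil}<|\alpha| .$$
The guarantee does not depend on the smoothing constant, the label weights or the number of labels. For the Euclidean criterion $\alpha=-1$ it replaces $1/k$ by $\Omega(1/\sqrt k)$. For no $\alpha<0$ can the exponent be lowered, unless 3-SAT with $n$ clauses is solvable in time $2^{n^{1-\Omega(1)}}$.

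**Keywords:** Feature selection; $\alpha$-fairness; Submodularity; Approximation algorithms; Hardness of approximation

## 1. Introduction

A filter for multi-label data must serve many labels with one small set of features. Tang [1] measures what each label receives by its mutual information with the selected features, and aggregates these amounts with the $\alpha$-fair utilities of Mo and Walrand [2]. Positive $\alpha$ spreads the information. Negative $\alpha$ concentrates it, as the Euclidean-norm criterion ENM [3] does at $\alpha=-1$.

The main theorem of [1] treats the two signs differently. For $\alpha\ge0$ the welfare inherits submodularity from the labels, and greedy selection has ratio $1-1/e$. For $\alpha<0$ the theorem says only that greedy selection can fall to about $k^{\alpha}$ of the optimum. The positive bound given there for this range tends to zero with the smoothing constant. This leaves a question open: *is the loss $k^\alpha$ a weakness of greedy selection, or the true computational price of concentration?*

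We show that part of the loss is avoidable, and we identify that part exactly.

1. **Algorithm.** Seeded greedy selection builds label weights from the conditional information profiles of at most $\lceil|\alpha|\rceil$ seed features, and runs ordinary greedy selection under each weighting (Section 4).
2. **Guarantee.** Under the hypothesis of [1, Theorem 1], the algorithm has ratio $\Omega(k^{-\chi})$ for every $\alpha<0$, uniformly in the smoothing constant (Theorem 1).
3. **Optimality.** Under a weak assumption on 3-SAT, no polynomial-time algorithm has a smaller exponent (Theorem 2, proved in Section 5). The negative statement of [1] concerns one algorithm, whereas this one concerns all of them.

## 2. Related work

**Concave aggregation of submodular objectives.** The greedy bound is due to Nemhauser et al. [4], and Feige [5] proved it optimal. Barman et al. [6] find tight ratios for concave functions of coverage counts. Udwani [7] and Spaeh and Miyauchi [8] approach $1-1/e$ for the minimum of several objectives when the budget is large relative to their number. Lyu et al. [9] select features under a power-mean welfare, without a general guarantee. None of these guarantees covers convex aggregation, and we know of no bound for it beyond those of [1].

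**Norm maximisation from seeds.** Using a few input vectors as test directions is an established idea. It gives the $k^{-1/2}$ ratio for sparse PCA of Chan et al. [10], the closest precedent for our case $\alpha=-1$. It also appears in algorithms for densest $k$-subgraph [11] and $2\to q$ norms [12]. We adapt it to submodular coordinates and arbitrary real exponents.

**Hardness from subexponential reductions.** Dinur and Manurangsi [13] obtain nearly optimal hardness for 2-CSPs from assignments to random-like sets of clauses. Our Lemma 1 is a variant of their agreement argument that allows many assignments per set. A refutation of the Exponential Time Hypothesis (ETH) has been announced [14], so we use neither ETH nor Gap-ETH. Our assumption follows from the weaker hypothesis SH [15].

## 3. Concentration-seeking selection as an approximation problem

### 3.1. Notation and background

There are features $X_1,\dots,X_d$, binary labels $Y_1,\dots,Y_q$ with weights $w_l\ge0$, and a budget $k\le d$. As in [1], the coverage $\kappa_l(S)$ is $I(X_S;Y_l)$, either raw or divided by the entropy of $Y_l$. Each $\kappa_l$ is monotone and vanishes at $\emptyset$. Throughout we assume that it is submodular and can be evaluated exactly. We write $\kappa_l(T\mid G)=\kappa_l(T\cup G)-\kappa_l(G)$, and $\kappa(\cdot)$ for the vector over labels. Logarithms are base 2.

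Fix $\alpha<0$ and put
$$p=1-\alpha,\qquad r=\lceil p-1\rceil,\qquad \theta=1-\frac1p,\qquad \chi=r\theta^r .$$
Thus $r<p\le r+1$. For a smoothing constant $\varepsilon>0$, the task is to maximise
$$\Phi_\alpha(S)=\sum_l w_l\,\phi_\alpha(\kappa_l(S)),\qquad \phi_\alpha(x)=\frac{(x+\varepsilon)^p-\varepsilon^p}{p},$$
over $|S|\le k$. Let $S^*$ be a maximiser.

Operations on non-negative vectors act entrywise, and we set $\langle u\rangle=\sum_lw_lu_l$ and $\|u\|=\langle u^p\rangle^{1/p}$. $\mathrm{Greedy}(\Psi)$ is the set obtained from $\emptyset$ by adding, $k$ times, a feature of largest gain in $\Psi$. If $\Psi$ is normalised, monotone and submodular, this set has at least $1-1/e$ of the optimal value [4].

### 3.2. Theoretical properties

**Theorem 1 (Guarantee for negative $\alpha$).** *Suppose every $\kappa_l$ is submodular. For every $\alpha<0$, $\varepsilon>0$ and $w\ge0$, Algorithm 1 evaluates the coverage vector $O(kd^{r+1})$ times and returns a set $\hat S$ of $k$ features with*
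$$\Phi_\alpha(\hat S)\ \ge\ \frac{k^{-\chi}}{2^{p+1}(p2^p)^r}\,\max_{|S|\le k}\Phi_\alpha(S).$$

The exponent is always smaller than the greedy exponent, because $|\alpha|=\sum_{s\ge1}\theta^s>r\theta^r$.

| $\alpha$ | $-1/2$ | $-1$ | $-2$ | $-3$ | $\to-\infty$ |
|---|---|---|---|---|---|
| Exponent lost by greedy selection [1] | $1/2$ | $1$ | $2$ | $3$ | $-\alpha$ |
| Optimal exponent $\chi$ | $1/3$ | $1/2$ | $8/9$ | $81/64$ | $\sim-\alpha/e$ |

**Hypothesis H.** *For no $\beta>0$ can satisfiability of 3-CNF formulas with $n$ clauses be decided in deterministic time $2^{O(n^{1-\beta})}$.*

**Theorem 2 (The exponent is optimal).** *Assume Hypothesis H. For every $\alpha<0$ and $\delta>0$, no deterministic algorithm running in time polynomial in $d$ and $q$ has approximation ratio $\Omega(k^{-\chi+\delta})$. This holds for uniform weights, $\varepsilon=1/k$, either coverage scale, and explicitly given submodular functions $I(X_S;Y_l)$.*

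For $\alpha\ge0$, the constant $1-1/e$ is already optimal unless P = NP. Indeed, if the labels are independent fair bits and each feature reveals some of them, then $\Phi_\alpha$ is a multiple of the maximum coverage objective [5]. Theorems 1 and 2 therefore complete the picture for all real $\alpha$.

## 4. The seeded greedy algorithm

**Weights from seeds.** For any $u\ge0$ the function $\langle u^{p-1}\kappa(\cdot)\rangle$ is submodular. If $u$ pointed along $\kappa(S^*)$, greedy selection on it would nearly maximise $\|\kappa(\cdot)\|$. We do not know this direction, so we try geometric means of the profiles of a few seed features.

**Conditioning and truncation.** Each new profile is conditioned on the greedy sets already found along its branch, and is truncated at the current $u$. These two steps make $\|u\|$ shrink at a controlled rate.

**Algorithm 1 (Seeded greedy selection).**

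1. Record $G_0=\mathrm{Greedy}(\|\kappa(\cdot)\|^p)$, $\mathrm{Greedy}(\langle\kappa(\cdot)\rangle)$ and $\mathrm{Greedy}(\Phi_\alpha)$.
2. For every feature $j$, call $\mathrm{Expand}(G_0,\kappa(j\mid G_0),1)$.
3. Return the recorded set with the largest $\Phi_\alpha$.

A call $\mathrm{Expand}(G,u,s)$, said to have *depth* $s$, does the following.

- Record $S_u=\mathrm{Greedy}(\langle u^{p-1}\kappa(\cdot)\rangle)$.
- If $s<r$, put $G'=G\cup S_u$ and, for every feature $j$, call $\mathrm{Expand}(G',u',s+1)$ with
$$a=\min\{u,\kappa(j\mid G')\},\qquad u'=(u^sa)^{1/(s+1)} .$$

There are $3+d+\dots+d^r$ greedy runs, which gives the stated cost. Let $\tau$ be the largest value of $\|\kappa(S)\|$ over the recorded sets.

**Proposition 1 (Shrinking weights).** *Every call of depth $s$ satisfies $k\|u\|\le\tau k^{\theta^s}$.*

*Proof.* By submodularity and $(x+y)^p-x^p\ge y^p$, each of the $k$ gains that build $G_0$ is at least $\|\kappa(j\mid G_0)\|^p$. So $k\|u\|^p\le\tau^p$ at depth 1, which is the claim.

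Now consider a child of a call of depth $s$. As $s+1\le r<p$ and $a\le u$, we have $(u')^p\le u^{p-1}a$. Each of the $k$ gains that build $S_u$ is at least $\langle u^{p-1}\kappa(j\mid S_u)\rangle\ge\langle u^{p-1}a\rangle$. By Hölder's inequality,
$$k\|u'\|^p\le\langle u^{p-1}\kappa(S_u)\rangle\le\|u\|^{p-1}\tau .$$
Hence $k\|u'\|\le\tau^{1/p}(k\|u\|)^\theta\le\tau k^{\theta^{s+1}}$. ∎

Since $(s+1)\theta\ge s$ whenever $s+1\le p$, we have $s\theta^s\le\chi$ for $s\le r$. Every call therefore satisfies
$$k^s\|u\|^s\tau^{p-s}\le k^\chi\tau^p.\tag{1}$$

*Proof of Theorem 1.* Let $F$ be normalised, monotone and submodular, and let $\rho\ge1$. Adding the elements of a set $T$ in increasing order of $F(j)$, and bounding each increment of $F^\rho$ by convexity, gives
$$F(T)^\rho\le\rho\sum_{j\in T}F(j)\,F\big(\{j'\in T:F(j')\le F(j)\}\big)^{\rho-1}.\tag{2}$$

For a call $(G,u,s)$ define
$$T_l=\{j\in S^*:\kappa_l(j\mid G)\le u_l\},\qquad y_l=\kappa_l(T_l\mid G),\qquad J=\langle u^sy^{p-s}\rangle .$$

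*Calls of depth $r$.* Here $\rho=p-r\in(0,1]$ and $y\le\kappa(S^*)$. The greedy guarantee gives
$$\langle u^{p-1}\kappa(S^*)\rangle\le2\langle u^{p-1}\kappa(S_u)\rangle\le2\|u\|^{p-1}\tau.$$
By Hölder's inequality,
$$J\le\langle u^{p-1}\kappa(S^*)\rangle^{\rho}\,\langle u^p\rangle^{1-\rho}\le2\|u\|^r\tau^{p-r}.$$
So $k^rJ\le2k^\chi\tau^p$ by Eq. (1).

*Calls of depth $s<r$.* Submodularity gives $y_l\le\kappa_l(S_u)+\kappa_l(T_l\mid G')$. Apply Eq. (2) to $F=\kappa_l(\cdot\mid G')$ and $T=T_l$ with $\rho=p-s$. For $j\in T_l$ the truncation is inactive at label $l$, so the child with seed $j$ has
$$u_l^s\,F(j)=(u'_l)^{s+1}\qquad\text{and}\qquad F(j)\le u'_l .$$
By the second relation, the set attached to $j$ in Eq. (2) lies inside that child's set $T_l$. Write $J_j$ for the child's value of $J$. Summing over labels and using Hölder's inequality on the $S_u$ term, we obtain
$$J\le2^{p-1}\Big(\|u\|^s\tau^{p-s}+p\sum_{j\in S^*}J_j\Big).$$
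Downward induction with Eq. (1) and $|S^*|\le k$ yields $k^sJ\le2(p2^p)^{r-s}k^\chi\tau^p$.

*The root.* Likewise $\kappa(S^*)\le\kappa(G_0)+\kappa(S^*\mid G_0)$. With $J_j$ now denoting the values of the depth-1 calls, Eq. (2) gives
$$\|\kappa(S^*)\|^p\le2^{p-1}\Big(\tau^p+p\sum_{j\in S^*}J_j\Big)\le2(p2^p)^rk^\chi\tau^p .$$

*Smoothing.* From $\phi_\alpha(x)=\int_0^x(t+\varepsilon)^{p-1}dt$ we get
$$\max\{x^p/p,\ \varepsilon^{p-1}x\}\le\phi_\alpha(x)\le2^{p-1}\big(x^p/p+\varepsilon^{p-1}x\big).$$
The left inequality gives $\Phi_\alpha(\hat S)\ge\tau^p/p$. Applied to $\mathrm{Greedy}(\langle\kappa(\cdot)\rangle)$, it also gives $\Phi_\alpha(\hat S)\ge\frac12\varepsilon^{p-1}\langle\kappa(S^*)\rangle$. The right inequality then gives
$$\Phi_\alpha(S^*)\le2^{p-1}\big(2(p2^p)^rk^\chi+2\big)\,\Phi_\alpha(\hat S),$$
which implies the theorem. ∎

## 5. Matching hardness

We start from the quasi-linear PCP theorem [16], in the form stated in [13, Theorem 6]. There are constants $\epsilon_0,\Delta>0$ and a polynomial-time map that turns a 3-CNF formula with $n_0$ clauses into one with $n=O(n_0\log^{O(1)}n_0)$ clauses, in which each variable occurs at most $\Delta$ times. Satisfiable formulas stay satisfiable. Unsatisfiable formulas become *far*, meaning that every assignment violates at least $\epsilon_0n$ clauses.

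Features will be partial satisfying assignments, and labels will be random linear tests on them. In this section, implied constants may depend on $p$, $\delta$ and constants chosen from them, but not on $n$.

### 5.1. Blocks of clauses

We place the clauses into overlapping *blocks* $x\in\mathcal X$. A *node* is a block together with an assignment to the variables of its clauses that satisfies them. Two nodes are *consistent* if they agree on all shared variables. In particular, every node is consistent with itself.

**Lemma 1 (No dense consistent family).** *For every integer $C\ge1$ there is a $C'$ with the following property. Let $\Lambda$ and $M$ be powers of two, with $\Lambda$ sufficiently large, $\Lambda^4\le M\le|\mathcal X|\le\Lambda^C$ and $n\ge\Lambda^{C'}$. In polynomial time one can give each block $O(\Lambda^6n/M)$ clauses so that, if the formula is far, there is no non-empty set $\mathcal H$ of at most $\Lambda^C$ nodes in which every node is consistent with members of $\mathcal H$ from $M$ different blocks.*

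*Proof.* *Construction.* A *$\rho$-sample* is a random subset of $\mathcal X$ whose membership events are pairwise independent with probability $\rho$. Put $L=C+1$. A *net* is a sequence of $2L$ independent $(\Lambda/M)$-samples. A *key* consists of one $(\Lambda^4/M)$-sample, whose blocks we call *anchors*, and independently of it $\Lambda^5$ pairwise independent nets. Standard pairwise independent constructions generate a key from $O(\log\Lambda)$ bits, so there are $P=\Lambda^{O(1)}$ equally likely keys.

Assign keys to clauses so that two balance conditions hold:

- each key is used by at most $2n/P$ clauses;
- each ordered pair of keys is used by at most $6\Delta n/P^2$ ordered pairs of distinct clauses that share a variable.

By Chebyshev's inequality, a 4-wise independent uniform assignment fails with probability $O(P^4/n)$, which is below 1 for large $C'$. So a good assignment is found by searching a space of polynomial size. Put each clause into every block that occurs in its key. The bound on block sizes follows from the first condition.

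Suppose that a set $\mathcal H$ as in the statement exists. For each $v\in\mathcal H$, fix a set $\mathcal N(v)\subseteq\mathcal H$ of $M$ nodes that are consistent with $v$ and lie in distinct blocks.

*Growing components.* Given a net, let $\mathcal H_\ell$ be the consistency graph on the nodes of $\mathcal H$ whose blocks occur in the first $2\ell$ samples. Let $c_\ell(v)$ be a largest component of $\mathcal H_\ell$ that contains a node consistent with $v$, with ties broken by a fixed rule. If there is no such component, put $c_\ell(v)=\{v\}$. For fixed $\ell$ these sets are pairwise equal or disjoint. We claim that some $v$ and some $\ell<L$ satisfy
$$\sum_{v_1,v_2\in\mathcal N(v)}\Pr[c_\ell(v_1)=c_\ell(v_2)]\ge M^2\Lambda^{-3}.\tag{3}$$

Suppose not, and fix $v_0$ and $\ell$. With probability $1-O(1/\Lambda)$ all of the following hold:

- sample $2\ell+1$ contains the block of some $v\in\mathcal N(v_0)$, and we take the first such $v$;
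- the set $Z\subseteq\mathcal N(v)$ of nodes whose blocks lie in sample $2\ell+2$ has size at least $\Lambda/2$;
- the sets $c_\ell(v')$, $v'\in Z$, are distinct.

The first two follow from Chebyshev's inequality. For the third, the expected number of coincidences is at most $(\Lambda/M)^2M^2\Lambda^{-3}=1/\Lambda$.

When they hold, all the sets $c_\ell(v')$ with $v'\in Z$ lie in the component of $v$ in $\mathcal H_{\ell+1}$. By concavity of the logarithm,
$$\log|c_{\ell+1}(v_0)|\ge\log(\Lambda/2)+\frac1{|Z|}\sum_{v'\in Z}\log|c_\ell(v')| .$$
The set $Z$ is independent of $c_\ell$, and all the logarithms lie in $[0,C\log\Lambda]$. So $\min_v\mathbb E\log|c_\ell(v)|$ grows by at least $\log\Lambda-2$ at each step. After $L$ steps it exceeds $C\log\Lambda$, which is impossible. This proves Eq. (3).

*Extracting a cluster.* We use dependent random choice [17]. Fix $v$ and $\ell$ as in Eq. (3). Call an ordered pair in $\mathcal N(v)$ *bad* if its term in Eq. (3) is below $\Lambda^{-4}$. A random net partitions $\mathcal N(v)$ into classes $\mathcal C$ according to $c_\ell$, and
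$$\mathbb E\sum_{\mathcal C}\Big(|\mathcal C|^2-\frac\Lambda3\,\#\{\text{bad pairs in }\mathcal C\}-\frac{M|\mathcal C|}{3\Lambda^3}\Big)\ge\frac{M^2}{3\Lambda^3}>0 .$$
So there is a set $\mathcal C\subseteq\mathcal N(v)$ with $|\mathcal C|\ge M/(3\Lambda^3)$ in which at most a fraction $3/\Lambda$ of the pairs are bad. Fix it.

*Decoding.* Each clause picks a uniformly random node of $\mathcal C$ whose block is one of its anchors. The clause *fails* if the number of such nodes is less than half its mean, and this mean is at least $\Lambda/3$. With a uniform key, a clause fails with probability $O(1/\Lambda)$. It picks any given node without failing with probability at most $2/|\mathcal C|$.

Take two clauses with independent uniform keys. They pick a bad pair without failing with probability at most $12/\Lambda$. If their pair $(v_1,v_2)$ is not bad, then by Chebyshev's inequality some net of the first key has $c_\ell(v_1)=c_\ell(v_2)$, except with probability $1/\Lambda$. Then $v_1=v_2$, or the two are joined by a path of consistent nodes whose inner nodes all contain the first clause. Either way they agree on the variables that the two clauses share.

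By the balance conditions, for the actual keys the expected numbers of failed clauses and of disagreeing pairs of clauses are $O(n/\Lambda)$. Discard the clauses involved. The remaining clauses carry mutually consistent satisfying assignments, so the formula is not far. ∎

### 5.2. Views and active indices

Let $Q$ be a power of two, large in terms of $p$ and $\delta$. Let $h$ be an integer that grows with $n$, and put
$$\eta=2^{-Qh},\qquad k=\lceil\eta^{-1/\theta^r}\rceil,\qquad g=Q^h\le k^{(\log Q)/Q}.$$

Choose sets $T_1,\dots,T_k$ of size $h$, with pairwise intersections at most $h/Q^2$, in a ground set $\Omega$ of size $O(h)$. This is a design in the sense of Nisan and Wigderson [18]. To build it, pick greedily among the graphs of maps $[h]\to[C_0]$, where $C_0$ is a large constant. Each choice excludes at most a fraction $2^hC_0^{-h/Q^2}\le1/k$ of the maps.

The blocks are the points of $\mathcal X=[Q]^\Omega$. For $x\in\mathcal X$ let $\bar x=\{\omega\in\Omega:x_\omega=1\}$. The *view* of an *index* $i\in[k]$ is
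$$V_i=\{x:|\bar x\cap T_i|\ge2h/Q\},$$
and $\gamma=|V_i|/|\mathcal X|$ is the common density of the views.

Let $R$ contain each point of $\Omega$ independently with probability $2^{-Q}$. Index $i$ is *active* if $T_i\subseteq R$, which happens with probability $\eta$. Let $D_x$ be the set of active indices whose views miss $x$.

**Lemma 2 (Properties of views).** *For large $h$:*

*(i) $g^{-1}\le\gamma\le e^{-h/(3Q)}$, and $|V_i\cap V_{i'}|\le\gamma^{3/2}|\mathcal X|$ for $i\ne i'$.*

*(ii) If $a\in[0,1]^k$ and $\sum_ia_i\le1/\eta$, then $\Pr\big[\sum_{i\text{ active}}a_i>g\big]\le k^{-p}$.*

*(iii) If $B\subseteq V_i$, $|B|\ge|V_i|/2$ and $0\le s\le r$, then*
$$\Pr\big[i\text{ is active and }|D_x|\ge s\text{ for all }x\in B\big]\le2g^{2r+1}\eta^{s+1}.$$

*Proof.* (i) The lower bound on $\gamma$ is $\Pr[T_i\subseteq\bar x]$, and the upper bound is Chernoff's. Conditioning on the coordinates in $T_i$ multiplies the probability of $V_{i'}$ by at most $Q^{h/Q^2}\le e^{h/(6Q)}\le\gamma^{-1/2}$.

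(ii) Any $t\le Q$ distinct sets $T_i$ cover at least $th-h$ points, so their indices are all active with probability at most $\eta^t2^{Qh}$. Expand the $Q$-th moment of the sum and group the terms by their pattern of equal indices. This bounds the moment by $Q^Q2^{Qh}$. Markov's inequality bounds the probability by $Q^Q\eta^{\log Q-1}\le k^{-p}$.

(iii) We use a one-sided inequality of Talagrand's type [19]. Put $z=2^Q/Q$ and let $x$ be uniform. On any finite ground set, every non-empty family $\mathcal B$ of subsets satisfies
$$\mathbb E\,z^{\min_{X\in\mathcal B}|R\setminus X|}\le1/\Pr[\bar x\in\mathcal B].\tag{4}$$
To prove this, we may assume that $\mathcal B$ is closed under taking subsets, and we induct on the ground set. Let the sections of $\mathcal B$ without and with the last point have probabilities $\mu$ and $t\mu$, where $0\le t\le1$. If $R$ misses that point, the conditional expectation is at most $1/\mu$. Otherwise it is at most $\min\{1/t,z\}/\mu\le(1+z(1-t))/\mu$. The total is at most
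$$\frac{1+(1-t)/Q}{\mu}\le\frac1{\mu\,(1-(1-t)/Q)}=\frac1{\Pr[\bar x\in\mathcal B]}.$$

Now let $\zeta=\min_{x\in B}|R\setminus(\bar x\cup T_i)|$, which is independent of whether $i$ is active. Eq. (4) on $\Omega\setminus T_i$ gives $\mathbb Ez^\zeta\le2/\gamma\le2g$.

Take $x\in B$ and $s$ indices of $D_x$, none of which is $i$. Each of their sets lies in $R$ and has more than $h-2h/Q$ points outside $\bar x$. At most $sh/Q^2\le h/Q$ of these points lie in $T_i$ or in the other $s-1$ sets. So the event in (iii) forces $\zeta\ge sh(1-3/Q)$. By Markov's inequality this has probability at most $2g\,\eta^s(8Q)^{sh}\le2g^{2s+1}\eta^s$. Multiplying by $\eta$ finishes the proof. ∎

### 5.3. Features and labels

**Features.** Let $\Lambda$ and $M$ be the largest powers of two not exceeding $\gamma^{-1/24}$ and $\gamma^{1/2}|\mathcal X|/8$, respectively. The numbers $k$, $|\mathcal X|$ and $\Lambda$ are all $2^{\Theta(h)}$, so $k|\mathcal X|\le\Lambda^C$ for a constant $C$. Also $M\ge\Lambda^4$, because $|\mathcal X|\ge1/\gamma$. Take $h=\lfloor c\log n\rfloor$ for a small constant $c>0$, and fill the blocks using Lemma 1.

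A *feature* $j$ is an index $i(j)$ together with a satisfying assignment to the variables of all clauses in the blocks of $V_{i(j)}$. It *contains* one node in each of these blocks, and these nodes are pairwise consistent. A view holds $O(\gamma|\mathcal X|\Lambda^6n/M)=O(\gamma^{1/4}n)$ clauses, so
$$d\le2^{n^{1-\Omega(1)}}.\tag{5}$$

**Lemma 3 (Ordering).** *If the formula is far, every set $S$ of at most $k$ features has an ordering with the following property. Each $j\in S$ has a set $B_j\subseteq V_{i(j)}$ with $|B_j|\ge|V_{i(j)}|/2$ such that, for every $x\in B_j$, the earlier features containing $j$'s node at $x$ have fewer than $g$ distinct indices.*

*Proof.* Let $S'\subseteq S$ be non-empty. Call a node *popular* if it is contained in features of $S'$ with $g$ distinct indices. It suffices to find a feature of $S'$ at least half of whose nodes are not popular, since we can place it last and repeat.

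Suppose there is none. Take a popular node and $g$ features of $S'$ with distinct indices that contain it. Each of them has popular nodes in at least $\gamma|\mathcal X|/2$ blocks. By Cauchy–Schwarz and Lemma 2(i), the union of these sets of blocks has size at least
$$\frac{(g\gamma|\mathcal X|/2)^2}{(g\gamma+g^2\gamma^{3/2})|\mathcal X|}\ge\frac{\gamma^{1/2}|\mathcal X|}8\ge M .$$
So every popular node is consistent with popular nodes from $M$ blocks. There are at most $k|\mathcal X|$ popular nodes, contradicting Lemma 1. ∎

**Labels.** Choose powers of two
$$K_m=\Theta\big(k^{\theta^{m-1}(1-\theta)^2}\big)\quad(1\le m<r),\qquad K_r=\Theta\big(k^{\theta^{r-1}(1-\theta)}\big).$$
For $0\le s\le r$ put $\pi_s=\prod_{m>s}K_m^{-(m-s)}$. Then $\pi_r=1$ and $\pi_{s+1}/\pi_s=\Theta(k^{\theta^s-\theta^{s+1}})$, so $\eta\pi_s=\Theta(k^{-\theta^s})$. Since $1+\theta+\dots+\theta^{s-1}=p(1-\theta^s)$, we obtain
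$$\eta^s\,\pi_0\cdots\pi_{s-1}\,(k\eta\pi_s)^p=\Theta(1)\qquad(0\le s\le r).\tag{6}$$

A random label first draws $R$. Then, independently for each $m\in[r]$, it draws the following over the field with $K_m$ elements:

- a uniform vector $b_{m,i}$ of length $m$ for every index $i$;
- a uniform symmetric $m\times m$ matrix $W_m$;
- for every block $x$ and every node $v$ at $x$, a matrix $W_{m,v}$ that is uniform among the symmetric matrices annihilating $b_{m,i}$ for all $i\in D_x$.

The vectors are independent, and the matrices are independent given $R$ and the vectors. The label *accepts* a feature $j$ with index $i$ if $i$ is active and
$$\Big(W_m+\sum_{v\text{ contained in }j}W_{m,v}\Big)b_{m,i}=0\qquad\text{for all }m\in[r].\tag{7}$$
Giving each party the product of a symmetric matrix with its own vector is the device of Blom's key distribution scheme [20].

Let $f(S)$ be the number of distinct indices among the accepted features of $S$.

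### 5.4. The gap

We need one counting estimate, which controls linear dependencies among the vectors $b_{m,i}$.

**Lemma 4 (Counting).** *Let $\mathbb F$ be a field with $K$ elements, and let $0\le s\le m\le t$. Let $\Gamma_1,\dots,\Gamma_t\subseteq\mathbb F^m$ be fixed subspaces of dimension at most $s$. Let $b_1,\dots,b_t$ be independent uniform vectors, and put $P_a=\mathrm{span}(b_1,\dots,b_{a-1})$. Let $N_a$ be the number of $z\in\mathbb F^m$ for which $\{z,b_a\}$ meets both $\Gamma_a$ and $P_a$. Then*
$$\mathbb E\prod_{a\le t}N_a\le12^t\,K^{\binom s2+s(t-m)}.$$

*Proof.* We always have $\mathbb E[N_a\mid b_1,\dots,b_{a-1}]\le K^s+K^m\Pr[b_a\in\Gamma_a]\le2K^s$. So it suffices to treat $t=m$.

Distinguishing which of $z$ and $b_a$ lies in each subspace gives $N_a\le\sum_{y\in\Gamma_a}\psi_a(y)$, where
$$\psi_a(y)=\mathbf 1[y\in P_a]\big(1+K^m\mathbf 1[b_a=y]\big)+\mathbf 1[b_a\in P_a]+K^{a-1}\mathbf 1[b_a=y].$$
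The average of $\psi_a(y)$ over $b_a$ is at most $2\cdot\mathbf 1[y\in P_a]+2K^{a-1-m}$.

Fix $y_a\in\Gamma_a$ for every $a$, and put $\Pi_a=\prod_{a'\le a}\psi_{a'}(y_{a'})$. Then $\mathbb E\Pi_a\le4\,\mathbb E\Pi_{a-1}$. Call step $a$ *new* if $y_a\notin\mathrm{span}(y_1,\dots,y_{a-1})$.

Consider the invertible linear maps that fix this span pointwise. Applied to all the $b$'s, they preserve both their law and $\Pi_{a-1}$. They act transitively on the vectors outside the span, of which there are at least $K^m/2$. At most $K^{a-1}$ of those vectors lie in $P_a$. So at a new step,
$$\mathbb E\big[\Pi_{a-1}\mathbf 1[y_a\in P_a]\big]\le2K^{a-1-m}\,\mathbb E\Pi_{a-1},\qquad\text{and hence}\qquad\mathbb E\Pi_a\le6K^{a-1-m}\,\mathbb E\Pi_{a-1}.$$

Now sum over the sequences whose new steps are $a_1<\dots<a_\rho$. A new step offers at most $K^s$ choices of $y_a$. Any other step offers at most $K^{\nu}$ choices, where $\nu$ is the number of new steps before it. The sum is therefore at most $6^m$ times $K$ raised to the power
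$$\sum_{\nu=1}^\rho\Big[s+(a_\nu-1-m)+\big(m-a_\nu-(\rho-\nu)\big)\Big]=\sum_{\nu=1}^\rho(s-\nu)\le\binom s2 .$$
There are $2^m$ possible sets of new steps. ∎

**Proposition 2 (Gap).** *If the formula is satisfiable, some set $S$ of $k$ features has $\mathbb Ef(S)^p=\Omega(k^\chi)$. If it is far, every set $S$ of at most $k$ features has $\mathbb Ef(S)^p=O(g^{3p})$.*

*Proof.* *Satisfiable formulas.* Let $S$ consist of the $k$ restrictions of one satisfying assignment, and let $v_x$ be its node at block $x$. Put $\Xi_m=W_m+\sum_xW_{m,v_x}$. For an active index $i$, the terms with $x\notin V_i$ annihilate $b_{m,i}$, so Eq. (7) reads $\Xi_mb_{m,i}=0$.

Given $R$, the matrices $\Xi_m$ are uniform and independent. They all vanish with probability $\prod_mK_m^{-m(m+1)/2}=\pi_0\cdots\pi_{r-1}$, and then $f(S)$ is the number of active indices. By Jensen's inequality and Eq. (6) with $s=r$,
$$\mathbb Ef(S)^p\ge\pi_0\cdots\pi_{r-1}(k\eta)^p=\Theta(\eta^{-r})=\Theta(k^\chi).$$

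*Far formulas: levels.* Order $S$ as in Lemma 3. Call an index *heavy* if more than $k\eta$ features of $S$ have it, and call the features with other indices *light*. Apply Lemma 2(ii) with
$$a_i=\min\Big\{1,\ \frac{\#\{j\in S:i(j)=i\}}{k\eta}\Big\}.$$
With probability at least $1-k^{-p}$ the set $R$ is *typical*: at most $g$ heavy indices are active, and at most $gk\eta$ light features have an active index. Since $f\le k$, the other outcomes contribute at most 1 to the expectation.

Fix a typical $R$. For each light feature $j$ with an active index, choose $x_j\in B_j$ minimising $|D_{x_j}|$. The *witness* of $j$ is its node at $x_j$, and the *level* of $j$ is $\min\{r,|D_{x_j}|\}$. Let $n_s$ be the number of such features of level $s$, and let $f_s$ be the number of distinct indices among those that are accepted. Then $f(S)\le g+\sum_{s=0}^rf_s$. Moreover, Lemma 2(iii) gives
$$\mathbb E\big[n_s^p\,\mathbf 1[R\text{ typical}]\big]\le(gk\eta)^{p-1}\cdot2g^{2r+1}k\eta^{s+1}\le2g^{3p}(k\eta)^p\eta^s.\tag{8}$$

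*Separated tuples.* Let $t\in\{r,r+1\}$. Call $t$ features of level $s$ *separated* if their indices are distinct and, when $s<r$, two further conditions hold:

- none of their indices lies in any of their sets $D_{x_j}$;
- none of them contains the witness of a later one.

We claim that, given $R$, separated features are all accepted with probability
$$O\big(\pi_0\cdots\pi_{s-1}\,\pi_s^t\big).\tag{9}$$

List them in order as $j_1,\dots,j_t$ and fix $m$. Write $K=K_m$ and $b_a=b_{m,i(j_a)}$, and let $\xi_a$ be the left side of Eq. (7) for $j_a$. If $s<m$, let $\Gamma_a$ be the span of the $s$ vectors $b_{m,i}$ with $i\in D_{x_{j_a}}$. Otherwise let $\Gamma_a$ be the whole space. By separation, these subspaces are independent of $b_1,\dots,b_t$. Define $P_a$ and $N_a$ as in Lemma 4.

Condition on all the vectors. Each of the following operations preserves the law of the matrices, leaves $\xi_1,\dots,\xi_{a-1}$ unchanged, and adds $Wb_a$ to $\xi_a$:

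- adding to $W_m$ a symmetric matrix $W$ that annihilates $P_a$;
- adding to the matrix of $j_a$'s witness a symmetric matrix $W$ that annihilates $\Gamma_a$.

Let $U_a$ be the span of all these shifts $Wb_a$. Given $\xi_1=\dots=\xi_{a-1}=0$, the probability that $\xi_a=0$ is then at most $1/|U_a|=K^{-m}|U_a^\perp|$.

Suppose that $z$ and $b_a$ both lie outside $P_a$. A vector space is not the union of two proper subspaces, so some vector $\lambda\perp P_a$ has $\lambda^\top z\ne0$ and $\lambda^\top b_a\ne0$. The choice $W=\lambda\lambda^\top$ shows that $z\notin U_a^\perp$. The same argument applies to $\Gamma_a$. Hence $|U_a^\perp|\le N_a$.

Apply Lemma 4 with $s'=\min\{s,m\}$. All $t$ features pass test $m$ with probability at most
$$12^tK^{-mt+\binom{s'}2+s'(t-m)}=12^tK^{-\sum_{a=0}^{s'-1}(m-a)-t(m-s')}.$$
The product over the independent tests $m\in[r]$ is Eq. (9).

*Moments.* Choose one accepted level-$s$ feature for each of the $f_s$ indices. By Lemma 3, each feature rules out at most $g+r$ indices. So at most $t^2(g+r)f_s^{t-1}$ of the $f_s^t$ ordered tuples of chosen features are not separated. If $f_s\ge g_0:=2(r+1)^2(g+r)$, at least half are separated. Thus Eq. (9) gives
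$$\mathbb E\big[f_s^t\,\mathbf 1[f_s\ge g_0]\ \big|\ R\big]=O\big(\pi_0\cdots\pi_{s-1}(n_s\pi_s)^t\big)\qquad(t=r,\,r+1).$$
When $n_s>0$, apply $x^p\le x^r+x^{r+1}$ to $x=f_s/(n_s\pi_s)$. This yields
$$\mathbb E[f_s^p\mid R]\le g_0^p+O\big(\pi_0\cdots\pi_{s-1}(n_s\pi_s)^p\big),$$
which is trivial when $n_s=0$. Average over $R$ using Eqs. (8) and (6). Each of the $r+1$ levels contributes $O(g^{3p})$. ∎

### 5.5. Proof of Theorem 2

**Few labels.** A random label is generated from a string of $2^{n^{1-\Omega(1)}}$ uniform bits, in which $R$, each vector and each matrix have their own $O(\log k)$ bits. For a fixed $S$ with $|S|\le k$, the value $f(S)$ depends on a fixed set of $k^{O(1)}$ of these bits.

For any $B$, $t$ and $\sigma$, Naor and Naor [21] construct a multiset of $(2^t\sigma^{-1}\log B)^{O(1)}$ strings of length $B$ on which every $t$ coordinates are within variation distance $\sigma$ of uniform. The construction takes time polynomial in $B$ and the size of the multiset. Take $t=k^{O(1)}$ and $\sigma=k^{-p}$, and use these strings as the labels $l=1,\dots,q$, with functions $f_l$. For every feasible $S$, the mean of $f_l(S)^p$ is then within 1 of $\mathbb Ef(S)^p$. If $c$ is small enough, $q\le2^{\sqrt n}$.

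**Information functions.** Let the $Y_l$ be fair bits and the $I_l$ be uniform in $[k]$, all independent. Coordinate $l$ of $X_j$ equals $Y_l$ if label $l$ accepts $j$ and $I_l=i(j)$, and is an erasure symbol otherwise. Then
$$I(X_S;Y_l)=f_l(S)/k .$$
This is a coverage function, so it is submodular. Each label has entropy 1, so the raw and normalised scales coincide. With $\varepsilon=1/k$, the value $\phi_\alpha(f_l/k)$ lies between $(f_l/k)^p/p$ and $2^p(f_l/k)^p/p$.

**Deciding satisfiability.** Choose $Q$ so that $g^{3p}\le k^{\delta/2}$, and suppose that a polynomial-time algorithm has ratio $\Omega(k^{-\chi+\delta})$. By Proposition 2, on a satisfiable formula it returns a set for which the mean of $f_l(S)^p$ is $\Omega(k^\delta)$. On a far formula this mean is $O(k^{\delta/2})$ for every feasible set. Computing the mean therefore decides the formula.

By Eq. (5), the whole procedure takes time $2^{n^{1-\Omega(1)}}=2^{n_0^{1-\Omega(1)}}$. This contradicts Hypothesis H. ∎

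## 6. Discussion

**Where the exponent comes from.** The sequence $k^{-\theta^s}$ drives both proofs. In Proposition 1 it measures how far $s$ seeds narrow the label weights. In the reduction it is, up to constants, the density $\eta\pi_s$ that governs features of level $s$. Eq. (6) makes every level equally unprofitable for a far formula, while a satisfying assignment gains the factor $\eta^{-r}=\Theta(k^\chi)$.

**Relation to greedy selection.** Algorithm 1 records the greedy set for $\Phi_\alpha$, so it is never worse than that set. It also retains the $\varepsilon$-dependent bound of [1]. That bound is a constant when $\varepsilon$ is fixed, so any lower bound like Theorem 2 must let $\varepsilon$ tend to zero.

**Limitations.** Like [1, Theorem 1], our guarantee concerns exact information values rather than estimates from data. Its constant is not optimised, and the degree of the running time grows with $|\alpha|$. Theorem 2 is conditional on Hypothesis H. Its instances have submodular information functions, but their features are not conditionally independent given a label.

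## 7. Conclusion

The guarantee of [1, Theorem 1] now extends to every real $\alpha$. The best polynomial-time ratio is $1-1/e$ for $\alpha\ge0$ and, under Hypothesis H, $k^{-\chi+o(1)}$ for $\alpha<0$.

**Future work.** It remains open whether conditional independence allows a smaller exponent, and whether the lower bound holds unconditionally for value queries.

## References

[1] Z. Tang, Who gets the information? An $\alpha$-fair label-coverage framework for multi-label feature selection, arXiv:2611.32200, 2026.

[2] J. Mo, J. Walrand, Fair end-to-end window-based congestion control, IEEE/ACM Trans. Netw. 8 (2000).

[3] J. González-López, S. Ventura, A. Cano, Distributed multi-label feature selection using individual mutual information measures, Knowl.-Based Syst. 188 (2020).

[4] G. Nemhauser, L. Wolsey, M. Fisher, An analysis of approximations for maximizing submodular set functions I, Math. Program. 14 (1978).

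[5] U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998).

[6] S. Barman, O. Fawzi, P. Fermé, Tight approximation guarantees for concave coverage problems, arXiv:2010.00970.

[7] R. Udwani, Multi-objective maximization of monotone submodular functions with cardinality constraint, NeurIPS 2018.

[8] F. Spaeh, A. Miyauchi, An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale, arXiv:2505.09525.

[9] R. Lyu, A. Turcan, B. Wilder, Population-robust feature selection via generalized welfare optimization, arXiv:2608.02887.

[10] S. O. Chan, D. Papailiopoulos, A. Rubinstein, On the approximability of sparse PCA, COLT 2016.

[11] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, STOC 2010.

[12] S. Hopkins, S. Tiegel, Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications, arXiv:2605.25303.

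[13] I. Dinur, P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, arXiv:1805.03867.

[14] OpenAI, The Exponential Time Hypothesis is false, preprint, October 2026.

[15] MIT Hardness Group et al., ETH is dead, long live SH, arXiv:2611.02650.

[16] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007).

[17] J. Fox, B. Sudakov, Dependent random choice, Random Struct. Algorithms 38 (2011).

[18] N. Nisan, A. Wigderson, Hardness vs randomness, J. Comput. Syst. Sci. 49 (1994).

[19] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IHÉS 81 (1995).

[20] R. Blom, An optimal class of symmetric key generation systems, EUROCRYPT 1984.

[21] J. Naor, M. Naor, Small-bias probability spaces: efficient constructions and applications, SIAM J. Comput. 22 (1993).
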